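\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\parskip=\smallskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Des}{\operatorname{Des}}

\title[Learnable Losses and Regularised Kernel Learning]{Learnable Losses and the
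Universality of Regularised Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which loss functions, Lipschitz on bounded sets and not necessarily convex,
can be learned with all bounded operator valued kernels when the outputs lie in an
infinite dimensional Hilbert space. The necessary and sufficient condition is that, at
each scale, the loss has a bounded number of mutually orthogonal directions of descent.
This condition is equivalent to a uniform version of weak lower semicontinuity, to online
learnability, and to the success of Tikhonov regularisation. We also prove that
regularisation is universal for each fixed kernel and each Lipschitz loss: if every
closed convex set of hypotheses in a ball can be learned by some method with error
$\eps^3$, then regularisation attains error $O(\eps)$ with a polynomially larger sample.
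The exponent $3$ is optimal. These results answer, in their statistical form, the
questions of A.~Gheondea and C.~Tilki on combining nonconvex losses with infinite
dimensional spaces. The condition is worked out for radial, coordinatewise, integral, and
Sobolev losses.
\end{abstract}

\keywords{operator valued kernels, Tikhonov regularisation, nonconvex loss functions,
learnability, weak lower semicontinuity}
\subjclass[2020]{Primary 68Q32; Secondary 46E22, 49J45, 90C15}

\maketitle

\section{Introduction}

Support vector machines with operator valued kernels predict outputs in a Hilbert space
by minimising an empirical loss plus a multiple of the squared norm, see \cite{MP},
\cite{Kadri} and, for semisupervised and multiview learning, \cite{MBM}. Two features are
often wanted at the same time. The output space should be infinite dimensional, as it is
when the outputs are functions, and the loss should be allowed to be nonconvex, as a
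bounded robust loss has to be.

Gheondea and Tilki \cite{GT} ask how far these two features can be admitted. They prove
representer theorems for a localised learning problem, which cover infinite dimensional
outputs when the loss is G\^ateaux differentiable, and they study the exponential least
squares loss in detail. A representer theorem gives the form of a minimiser. It does not
tell whether the minimiser predicts well, or whether any method can do so. When both
features are present the two usual approaches to this question are unavailable: empirical
risks need not converge uniformly on balls, and minimisers need not be stable.

In this article we give a necessary and sufficient condition. Call a loss $V$ learnable
if, for every bounded kernel and every bounded closed convex set of hypotheses, there are
rules selecting a hypothesis whose excess risk tends to zero uniformly over all
distributions. Theorem~\ref{t:main} says that $V$ is learnable exactly when, for all
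$R,\eps>0$, there is a bound on the number $n$ of mutually orthogonal vectors
$u_1,\ldots,u_n$ of norm at most $2R$ such that
\begin{equation*}
V(y,z+u_i)<V(y,z)-\eps,\quad i=1,\ldots,n,
\end{equation*}
for a common label $y$ and a common point $z$ with $\|z\|\leq R$. This number is a kind
of Morse index at a finite scale. If it is always finite then regularisation succeeds,
uniformly over all kernels, and online learning is possible as well. If it is infinite at
one scale then there is a kernel for which every rule fails.

Our second main result, Theorem~\ref{t:universal}, concerns a single kernel and an
arbitrary Lipschitz loss, so it applies to every Lipschitz stochastic optimisation
problem in a Hilbert space. Normalise the Lipschitz constant to be $1$, and suppose that
each closed convex subset of the unit ball can be learned with error $\eps^3$ from $m$
examples, by any method. Then regularisation has error $O(\eps)$ with
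$O(m\eps^{-3}+\eps^{-6}\log(1/\eps))$ examples. The exponent $3$ in the assumption cannot
be lowered.

The condition separates losses that look alike. The exponential least squares function
$\rho(t)=1-e^{-t^2}$ has three natural infinite dimensional versions,
\begin{equation}\label{e:three}
\rho(\|z-y\|),\qquad \sum_{i=1}^\infty\rho(z_i-y_i),\qquad
\int_0^1\rho(z(t)-y(t))\,dt.
\end{equation}
All three are G\^ateaux differentiable, so the representer theorem of \cite{GT} applies
to each of them. For bounded labels, the first two are learnable and the third is not.

We now place these results among earlier ones. For scalar outputs and the usual losses,
learnability is governed by uniform convergence, see \cite{Vapnik} and \cite{ABCH}.
Uniform convergence also holds for all Lipschitz losses when the operators $K(x,x)$ have
bounded trace, by \cite{Maurer}, but this excludes kernels as simple as $k(x,x')I$.
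Shalev-Shwartz, Shamir, Srebro, and Sridharan \cite{SSSS} showed that convex Lipschitz
problems in Hilbert space are learned by regularisation although uniform convergence may
fail, see also \cite{Feldman}, \cite{SK}, and \cite{BL}. Their proof rests on stability,
cf.\ \cite{BE}, and uses convexity. They also characterised general learnability by the
existence of a stable asymptotic empirical risk minimiser, which is a condition on rules
and does not identify the learnable losses. Robust convex losses for infinite dimensional
outputs are treated in \cite{Laforgue} and \cite{Lambert}.

For nonconvex losses, Magen and Shamir \cite{MS} proved a dimension free bound for a
single Lipschitz function of a matrix predictor in a Frobenius ball, and constructed
losses for which uniform convergence fails when the ball is translated. Sufficient
conditions of another kind, imposed on the risk or on minibatch averages, are given in
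\cite{HLS} and \cite{FHH}, while \cite{MiS} proves consistency for a fixed distribution.
We know of no earlier characterisation of the learnable losses, and of no earlier result
deducing the success of Tikhonov regularisation from learnability alone. In multiclass
classification even local regularisers fail to be universal, see \cite{Hou}.

The article is organised as follows. Section~\ref{s:universal} fixes the setting and
proves the universality theorem. The main step is Lemma~\ref{l:shell}, which encloses the
hypotheses of large regularised risk in a few convex sets on which the risk stays large.
Section~\ref{s:losses} proves the characterisation, with upper and lower bounds on the
sample size, and applies it to the unconstrained problem and to examples. The appendix
shows that consistency for each fixed distribution corresponds to ordinary weak lower
semicontinuity. All the results are statistical, and we make no claim on the cost of
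computing global minimisers.

\section{The Universality of Regularised Learning}\label{s:universal}

\subsection{Losses, Kernels, and Learning Rules.}
All Hilbert spaces are real and separable, and $B_R$ is the closed ball of radius $R$
centred at $0$. Let $\cY$ be a Hilbert space and $Y$ a measurable space of labels. A
\emph{loss function} is a map $V\colon Y\times\cY\to\RR$, measurable in the first
variable, such that for each $R>0$ the functions $V(y,\cdot)$ have a common Lipschitz
constant $L_R>0$ on $B_R$. Subtracting $V(y,0)$ affects neither minimisers nor
differences of risks. Hence we may assume, whenever convenient, that $|V(y,z)|\leq L_RR$
for $z\in B_R$.

Let $K\colon X\times X\to\mathcal B(\cY)$ be a positive semidefinite kernel on a
measurable space $X$, with reproducing kernel Hilbert space $\cH_K$. We write
$K_xa=K(\cdot,x)a$, so that $f(x)=K_x^*f$. We call $K$ \emph{admissible} if
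$\|K(x,x)\|\leq1$ for all $x$, and $\cH_K$ is separable and consists of measurable
functions. In particular $\|K_x\|\leq 1$. If $\mathcal F$ is a Hilbert space and
$\Phi_x\colon\mathcal F\to\cY$ are linear contractions such that each function
$x\mapsto\Phi_xh$ is measurable, then $K(x,x')=\Phi_x\Phi_{x'}^*$ is admissible. In this
case $\cH_K$ consists of the functions $x\mapsto\Phi_xh$, and the norm of such a function
is the least norm of a vector $h$ representing it, see \cite[Subsection~2.1]{GT}.

Given a probability $P$ on $X\times Y$, independent examples $(x_j,y_j)$, $j=1,\ldots,l$,
with law $P$, and $\gamma>0$, let
\begin{align*}
\cR(f)&=\int V(y,f(x))\,dP(x,y), & \cI(f)&=\cR(f)+\gamma\|f\|^2,\\
\cR_l(f)&=\frac1l\sum_{j=1}^l V(y_j,f(x_j)), & \cI_l(f)&=\cR_l(f)+\gamma\|f\|^2.
\end{align*}
Thus $\cI_l$ is the learning map of \cite{GT} in the supervised case; for the general
case see Remark~\ref{r:local}. When $X$ is a single point and $K=I$ we have $\cH_K=\cY$,
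and we obtain the general Lipschitz stochastic optimisation problem.

A \emph{hypothesis set} is a nonempty bounded closed convex set $\cC\subseteq\cH_K$. The
\emph{excess risk} of $f\in\cC$ is $\cR(f)-\inf_\cC\cR$. A \emph{learning rule} for $\cC$
is a measurable, possibly randomised, map $\widehat f\colon(X\times Y)^l\to\cC$. Let
\begin{equation*}
\err_l(\cC)=\inf_{\widehat f}\sup_P\Bigl(\EE\,\cR(\widehat f)-\inf_\cC\cR\Bigr),\qquad
\err_l^*(\cC)=\sup_{\cD\subseteq\cC}\err_l(\cD).
\end{equation*}
Here and below, $\cD$ ranges over hypothesis sets.

For $\tau\geq0$, a \emph{$\tau$-minimiser} on $\cC$ is an $f\in\cC$ with
$\cI_l(f)\leq\inf_\cC\cI_l+\tau$. We say that \emph{regularisation learns} $\cC$ if for
each $\eps>0$ there exist $\gamma,\tau>0$ and $l_0$ such that, for all $P$ and all
$l\geq l_0$, on an event of probability at least $1-\eps$ every $\tau$-minimiser on $\cC$
has excess risk at most $\eps$. Infima over hypothesis sets are measurable, by
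separability, and the first $\tau$-minimiser in a fixed dense sequence of $\cC$ is a
learning rule. So, if $\cC\subseteq B_R$, this property implies
\begin{equation}\label{e:select}
\err_l(\cC)\leq(1+2L_RR)\eps,\quad l\geq l_0.
\end{equation}

\subsection{The Bias of the Empirical Minimum.}
In the rest of this section $\cC\subseteq B_R$ is a hypothesis set and $L=L_R$. The
quantity that links arbitrary rules with regularisation is
\begin{equation*}
\omega_l(\cC)=\sup_{\cD\subseteq\cC}\ \sup_P\Bigl(\inf_\cD\cR-\EE\inf_\cD\cR_l\Bigr)\geq0.
\end{equation*}
The first lemma is a variant of the subsampling argument in the converse part of
\cite{SSSS}.

\begin{lemma}\label{l:sub}
For $1\leq m\leq l$ we have $\omega_l(\cC)\leq\err_m^*(\cC)+2LRm/l$.
\end{lemma}

\begin{proof}
Fix $\cD\subseteq\cC$, a probability $P$, and $\eta>\err_m(\cD)$. Take a rule for $\cD$
that uses $m$ examples and has expected excess risk at most $\eta$ for every
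distribution. Draw $m$ indices independently and uniformly from $\{1,\ldots,l\}$ and let
$g$ be the output of the rule on the corresponding examples. Given the sample, these
examples are independent and distributed according to the empirical measure. Hence
\begin{equation*}
\EE\,\cR_l(g)\leq\EE\inf_\cD\cR_l+\eta.
\end{equation*}
Now condition on the indices instead. If $j$ was not drawn then $g$ is independent of
$(x_j,y_j)$, so the conditional expectation of $V(y_j,g(x_j))$ is at least $\inf_\cD\cR$.
For the other indices, at most $m$ in number,
$V(y_j,g(x_j))\geq-LR\geq\inf_\cD\cR-2LR$. Therefore
$\EE\,\cR_l(g)\geq\inf_\cD\cR-2LRm/l$, and the conclusion follows.
\end{proof}

A small value of $\omega_l$ says that the minimal empirical value is nearly correct. It
does not say that an empirical minimiser has small risk, which can be false even for
convex losses, cf.\ \cite{SSSS}. The next lemma shows how the squared norm closes this
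gap.

\begin{lemma}\label{l:shell}
Fix $P$, numbers $\gamma,\Delta>0$, and $n\in\NN$, and let $J=\inf_\cC\cI$. There are
hypothesis sets $\cD_1,\ldots,\cD_n\subseteq\cC$ such that every $f\in\cC$ with
\begin{equation}\label{e:bad}
\cI(f)>J+\Delta+L\sqrt{\Delta/\gamma}
\end{equation}
belongs to a set $\cD_j$ for which
\begin{equation}\label{e:shell}
\inf_{\cD_j}\cR+\gamma\|f\|^2\geq J+\Delta-\gamma R^2/n.
\end{equation}
\end{lemma}

\begin{proof}
Let $r_j=jR^2/n$ and let $S_j$ be the set of all $f\in\cC$ that satisfy \eqref{e:bad} and
$r_{j-1}\leq\|f\|^2\leq r_j$. Let $\cD_j$ be the closed convex hull of $S_j$ if
$S_j\neq\emptyset$, and $\cD_j=\cC$ otherwise. Since $\cR$ is continuous, it is enough to
show that
\begin{equation}\label{e:hull}
\cR(g)\geq J+\Delta-\gamma r_j
\end{equation}
for every finite convex combination $g=\sum_i\lambda_if_i$ of elements of $S_j$. Define
$s\geq0$ by
\begin{equation*}
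s^2=\sum_i\lambda_i\|f_i-g\|^2=\sum_i\lambda_i\|f_i\|^2-\|g\|^2\leq r_j-\|g\|^2.
\end{equation*}
If $\gamma s^2\geq\Delta$ then, because $g\in\cC$,
\begin{equation*}
\cR(g)\geq J-\gamma\|g\|^2\geq J-\gamma r_j+\gamma s^2\geq J+\Delta-\gamma r_j.
\end{equation*}
If $\gamma s^2<\Delta$ then the Lipschitz property, the inequality
$\sum_i\lambda_i\|f_i-g\|\leq s$, and \eqref{e:bad} give
\begin{equation*}
\cR(g)\geq\sum_i\lambda_i\cR(f_i)-Ls
\geq J+\Delta+L\sqrt{\Delta/\gamma}-\gamma r_j-Ls\geq J+\Delta-\gamma r_j.
\end{equation*}
Thus \eqref{e:hull} holds in both cases.
\end{proof}

\begin{proposition}\label{p:oracle}
Let $\gamma>0$, $\tau\geq0$, $l\geq2$, and
\begin{equation*}
\Delta=\omega_l(\cC)+\tau+\frac{\gamma R^2}{l}+5LR\sqrt{\frac{\log l}{l}}.
\end{equation*}
For every $P$, with probability at least $1-1/l$, every $\tau$-minimiser $f$ on $\cC$
satisfies
\begin{equation*}
\cI(f)\leq\inf_\cC\cI+\Delta+L\sqrt{\Delta/\gamma},
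\end{equation*}
and hence has excess risk at most $\gamma R^2+\Delta+L\sqrt{\Delta/\gamma}$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{l:shell} with $n=l$. The sets $\cD_j$ do not depend on the sample.
Replacing one example changes each of the $l+1$ random variables $\inf_{\cD_j}\cR_l$ and
$\inf_\cC\cI_l$ by at most $2LR/l$. By the bounded differences inequality \cite{McD}, for
each of them a deviation of at least $t$ from the mean, in a prescribed direction, has
probability at most $\exp(-lt^2/(2L^2R^2))$. For $t=\frac52LR\sqrt{(\log l)/l}$ this is at
most $l^{-3}$. Since $(l+1)l^{-3}\leq1/l$ and $\EE\inf_\cC\cI_l\leq J$, with probability
at least $1-1/l$ we have
\begin{equation*}
\inf_\cC\cI_l<J+t,\qquad
\inf_{\cD_j}\cR_l>\inf_{\cD_j}\cR-\omega_l(\cC)-t,\quad j=1,\ldots,l.
\end{equation*}
On this event, let $f\in\cC$ satisfy \eqref{e:bad} and take $j$ as in \eqref{e:shell}.
Then
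\begin{equation*}
\cI_l(f)\geq\inf_{\cD_j}\cR_l+\gamma\|f\|^2
>J+\Delta-\frac{\gamma R^2}{l}-\omega_l(\cC)-t=J+t+\tau>\inf_\cC\cI_l+\tau,
\end{equation*}
so $f$ is not a $\tau$-minimiser. The last assertion follows from
$\cR\leq\cI\leq\cR+\gamma R^2$ on $\cC$.
\end{proof}

\subsection{A Universality Theorem.}
We can now compare regularisation with the best possible rules.

\begin{theorem}\label{t:universal}
Let $V$ be a loss function, $K$ an admissible kernel, $\cC\subseteq B_R$ a hypothesis
set, and $L=L_R$. Let $l\geq2$, $1\leq m\leq l$, and
\begin{equation}\label{e:theta}
\theta\geq\frac{\err_m^*(\cC)}{LR}+\frac ml+\sqrt{\frac{\log l}{l}},
\qquad \gamma=\frac LR\,\theta^{1/3},\qquad\tau=LR\theta.
\end{equation}
Then, for every $P$, with probability at least $1-1/l$, every $\tau$-minimiser $f$ on
$\cC$ satisfies
\begin{equation}\label{e:cube}
\cR(f)-\inf_\cC\cR\leq10\,LR\,\theta^{1/3}.
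\end{equation}
In particular, the following assertions are equivalent.
\begin{itemize}
\item[(a)] $\err_m^*(\cC)\to0$ as $m\to\infty$.
\item[(b)] Regularisation learns every hypothesis set $\cD\subseteq\cC$, with $\gamma$,
$\tau$, and $l_0$ independent of $\cD$.
\end{itemize}
\end{theorem}

\begin{proof}
The excess risk never exceeds $2LR$, so we may assume $\theta\leq1$. Then
$\gamma R^2/l\leq LRm/l$ and, by Lemma~\ref{l:sub}, the number $\Delta$ in
Proposition~\ref{p:oracle} is at most $6LR\theta$. Hence
\begin{equation*}
\gamma R^2+\Delta+L\sqrt{\Delta/\gamma}\leq(1+6+\sqrt6)LR\theta^{1/3},
\end{equation*}
which proves \eqref{e:cube}.

(a)$\Rightarrow$(b). Given $\eps$, choose $\theta>0$ with $10LR\theta^{1/3}\leq\eps$,
then $m$ with $\err_m^*(\cC)\leq LR\theta/2$. The inequality in \eqref{e:theta} holds for
all large $l$, and it remains true when $\cC$ is replaced by $\cD\subseteq\cC$.

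(b)$\Rightarrow$(a). This follows from \eqref{e:select}.
\end{proof}

The next example shows that the exponent $1/3$ is optimal. It uses a device from
\cite{SSSS}, namely a coordinate that the sample does not see. We denote by $(e_i)$ the
standard basis of $\ell^2$.

\begin{example}\label{ex:sharp}
Let $X$ be a point, $K=I$, $\cY=\RR\oplus\ell^2$, and $Y=\{0,1\}^\NN$. For
$0<\eps\leq1/2$ let
\begin{equation*}
V(y,(t,g))=-\eps t+\|yg\|-\eps\min\{\|g\|^2,\eps^2\},\qquad\cC=[0,1]\times B_1,
\end{equation*}
where $yg$ is the coordinatewise product. We can take $L=R=2$. For convex Lipschitz
losses, projected stochastic gradient descent has expected excess risk $O(LR/\sqrt m)$ on
every hypothesis set in $B_R$, see \cite{SSSS}. The first two terms of $V$ are convex and
the last one takes values in $[-\eps^3,0]$, so $\err_m^*(\cC)\leq\eps^3+O(m^{-1/2})$.
Thus $\theta=\eps^3$ is allowed in \eqref{e:theta} for suitable $m$ and $l$.

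Let the coordinates of $y$ be independent fair bits. Then $\EE\|yg\|\geq\|g\|/2$, hence
\begin{equation*}
\cR(t,g)-\cR(1,0)\geq\eps(1-t)+\|g\|/2-\eps^3.
\end{equation*}
If $\gamma\geq\eps$, the minimisers of $\cI_l$ on $\cC$ have $t=\eps/(2\gamma)\leq1/2$.
If $\gamma<\eps$, the function $\gamma s^2-\eps\min\{s^2,\eps^2\}$ of $s\geq0$ is minimal
only at $s=\eps$. Almost surely all the observed labels vanish at some coordinate $i$,
and then $g=\eps e_i$ annihilates all the terms $\|y_jg\|$. So minimisers exist and all
of them have $\|g\|=\eps$. Consequently, almost surely, for all $l$ and all $\gamma>0$,
every minimiser has excess risk at least $\eps/2-\eps^3\geq\eps/4$. No exponent larger
than $1/3$ is possible in \eqref{e:cube}, even if $\gamma$ is chosen after seeing the
sample.
\end{example}

\begin{remark}
One cannot replace $\err^*_m$ by $\err_m$. In the same setting, let $\cC$ be the unit
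ball and $V(y,(t,g))=\|yg\|-\min\{t^2+2\|g\|^2,1\}$. The point $(1,0)$ is optimal for
every label, so $\err_m(\cC)=0$. But if $t\neq0$, replacing $(t,g)$ by
$(0,(\|g\|^2+t^2/2)^{1/2}e_i)$, with $i$ as above, strictly decreases $\cI_l$. So all
minimisers have $t=0$, and their excess risk is at least $1/(2\sqrt2)$. Subsets of the
hypothesis class appear for a similar reason in Vapnik's notion of strict consistency,
\cite[Chapter~3]{Vapnik}.
\end{remark}

\section{Learnable Loss Functions}\label{s:losses}

\subsection{Descent Sets.}
In this section $L=L_{3R}$, which is also a valid choice of $L_R$. For $R,\eps>0$,
$y\in Y$, and $z\in\cY$ with $\|z\|\leq R$, the \emph{descent set} is
\begin{equation*}
\Des_{R,\eps}(y,z)=\{u\in\cY\mid\|u\|\leq2R,\ V(y,z+u)<V(y,z)-\eps\}.
\end{equation*}
We measure the size of these sets by two numbers, each of which may be infinite.
\begin{itemize}
\item The \emph{index} $\ind_V(R,\eps)$ is the supremum of all $n$ such that some set
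$\Des_{R,\eps}(y,z)$ contains $n$ mutually orthogonal vectors.
\item For $\delta>0$, the \emph{covering number} $N_V(R,\eps,\delta)$ is the least
$N\geq1$ such that each set $\Des_{R,\eps}(y,z)$ can be covered by $N$ sets of the form
$\{u\mid\langle u,a\rangle\geq\delta\}$ with $\|a\|\leq1$. We refer to these as
half-spaces. The vectors $a$ may depend on $(y,z)$.
\end{itemize}
Weak lower semicontinuity of $V(y,\cdot)$ at $z$, relative to $z+B_{2R}$, means that for
each $\eps$ the descent set is covered by finitely many such half-spaces, for some
$\delta>0$. Accordingly, we call $V$ \emph{uniformly weakly lower semicontinuous} if for
all $R,\eps>0$ there is $\delta>0$ with $N_V(R,\eps,\delta)<\infty$. If $V$ is convex in
the second variable then $N_V(R,\eps,\eps/L)=1$, as we see by taking $a=-v/L$, where $v$
is a subgradient at $z$.

\begin{lemma}\label{l:net}
Assume that for each $y\in Y$ and $z\in B_R$ there is a subspace $E$, with
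$\dim E\leq k$, such that $E^\perp\cap\Des_{R,\eps}(y,z)=\emptyset$. Then
$N_V(R,2\eps,\eps/(2L))\leq5^k$. The assumption holds with $k=\ind_V(R,\eps)$, if this is
finite.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E$ and let $u\in\Des_{R,2\eps}(y,z)$. The
vector $u-\Pi u$ lies in $E^\perp\cap B_{2R}$, so $V(y,z+u-\Pi u)\geq V(y,z)-\eps$. It
follows that $\|\Pi u\|>\eps/L$. The unit sphere of $E$ has a $\frac12$-net with at most
$5^k$ elements, and one of its elements $a$ satisfies
$\langle u,a\rangle\geq\|\Pi u\|/2>\eps/(2L)$. For the last assertion, let $E$ be the
span of a maximal orthogonal family in $\Des_{R,\eps}(y,z)$, and note that $0$ does not
belong to this set.
\end{proof}

\subsection{Upper and Lower Bounds.}
An \emph{online rule} chooses $f_t\in\cC$, for $t=1,\ldots,l$, as a measurable and
possibly randomised function of the first $t-1$ examples. Let $\reg_l(\cC)$ be the
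infimum of all $r$ for which some online rule satisfies
\begin{equation*}
\frac1l\,\EE\sum_{t=1}^lV(y_t,f_t(x_t))\leq\inf_\cC\cR_l+r
\end{equation*}
for every deterministic sequence of $l$ examples. For independent examples with law $P$,
such a rule gives
\begin{equation*}
\inf_\cC\cR\leq\frac1l\sum_{t=1}^l\EE\,\cR(f_t)\leq\EE\inf_\cC\cR_l+r\leq\inf_\cC\cR+r.
\end{equation*}
This is the usual online to batch argument, cf.\ \cite{CCG}. Since we may output $f_t$
for a uniformly random $t$, it shows that
\begin{equation}\label{e:batch}
\err_l(\cC)\leq\reg_l(\cC),\qquad\omega_l(\cC)\leq\sup_{\cD\subseteq\cC}\reg_l(\cD).
\end{equation}

The proof of the upper bound combines the perceptron argument \cite{Novikoff} with the
idea of \cite{BPS} of letting experts guess the times at which corrections occur. Here
the experts also guess a half-space.

\begin{proposition}\label{p:upper}
If $N=N_V(R,\eps,\delta)<\infty$ then, for every admissible kernel and every hypothesis
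set $\cC\subseteq B_R$,
\begin{equation*}
\max\{\reg_l(\cC),\err_l^*(\cC),\omega_l(\cC)\}
\leq\eps+\frac{4LR^2}{\delta}\sqrt{\frac{\log(1+lN)}{l}}.
\end{equation*}
\end{proposition}

\begin{proof}
By \eqref{e:batch} it suffices to bound $\reg_l(\cC)$. Fix $0<\sigma<\delta$. We first
choose the half-spaces measurably. Each descent set is covered by $N$ half-spaces
$\{\langle u,a_i\rangle\geq\sigma\}$ with the vectors $a_i$ in a fixed countable dense
subset of the unit ball of $\cY$. A descent set is relatively open in $B_{2R}$ and the
half-spaces are closed, so the covering property can be tested on a countable dense
subset of $B_{2R}$. Hence the first $N$-tuple that works, in a fixed enumeration, defines
measurable maps $a_1(y,z),\ldots,a_N(y,z)$. Put $a_0=0$.

Let $\Pi_\cC$ be the metric projection onto $\cC$. For a word $w\in\{0,\ldots,N\}^l$
define
\begin{equation*}
g_1^w=\Pi_\cC0,\qquad
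g_{t+1}^w=\Pi_\cC\bigl(g_t^w+\sigma K_{x_t}a_{w_t}(y_t,g_t^w(x_t))\bigr).
\end{equation*}
Thus $g_t^w$ depends only on the first $t-1$ examples and letters. Let
$M=\lfloor R^2/\sigma^2\rfloor$. The experts are the words with at most $M$ nonzero
letters, and there are at most $(1+lN)^M$ of them.

Fix a sequence of examples and $f\in\cC$. We construct a word inductively and write
$g_t=g_t^w$. If $V(y_t,g_t(x_t))\leq V(y_t,f(x_t))+\eps$, let $w_t=0$, so that
$g_{t+1}=g_t$. Otherwise $u=f(x_t)-g_t(x_t)$ belongs to $\Des_{R,\eps}(y_t,g_t(x_t))$, and
we choose $w_t$ such that $a=a_{w_t}(y_t,g_t(x_t))$ satisfies
$\langle u,a\rangle\geq\sigma$. Since $\Pi_\cC$ is nonexpansive and
$\langle f-g_t,K_{x_t}a\rangle=\langle u,a\rangle$, in this case
\begin{equation*}
\|f-g_{t+1}\|^2\leq\|f-g_t\|^2-2\sigma\langle u,a\rangle+\sigma^2
\leq\|f-g_t\|^2-\sigma^2.
\end{equation*}
As $\|f-g_1\|\leq\|f\|\leq R$, the second case occurs at most $M$ times. So $w$ is an
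expert, and its total loss exceeds that of $f$ by at most $l\eps+2LRM$.

For $n$ experts with losses in $[-LR,LR]$, choosing an expert at random according to
exponential weights gives an expected total loss at most $LR\sqrt{2l\log n}$ above that
of the best expert, see \cite[Theorem~2.2]{CL}. With $q=M\log(1+lN)/l$ we obtain
\begin{equation*}
\reg_l(\cC)\leq\eps+2LRM/l+LR\sqrt{2q}.
\end{equation*}
If $q\leq1/4$ then $M/l\leq q/\log2\leq\sqrt q$, hence
$\reg_l(\cC)\leq\eps+4LR\sqrt q$. If $q>1/4$ the same inequality follows from
$\reg_l(\cC)\leq2LR$. Finally, let $\sigma\to\delta$.
\end{proof}

In the other direction, orthogonal descent vectors of any given loss can be turned into a
hard learning problem.

\begin{proposition}\label{p:lower}
Let $k=\ind_V(R,\eps)\geq1$. There exist an admissible kernel and a hypothesis set
$\cC\subseteq B_{5R}$ such that, for all $l$ and all integers $1\leq n\leq k$,
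\begin{equation*}
\err_l(\cC)\geq\eps-3LR\,n^{-1/(2l+2)}.
\end{equation*}
In particular, if $k=\infty$ then $\err_l(\cC)\geq\eps$ for all $l$.
\end{proposition}

\begin{proof}
For each integer $1\leq n\leq k$ choose a label $y^n$, a point $z^n\in B_R$, and mutually
orthogonal vectors $u^n_1,\ldots,u^n_n\in\Des_{R,\eps}(y^n,z^n)$. Let $X$ be the disjoint
union of the cubes $\{0,1\}^n$. For $x=(x(i))\in\{0,1\}^n$ define
\begin{equation}\label{e:feature}
\Phi_x(t,g)=\frac1{3R}\Bigl(tz^n+\sum_ix(i)g_iu^n_i\Bigr),\quad(t,g)\in\RR\oplus\ell^2.
\end{equation}
By orthogonality $\|\Phi_x(t,g)\|\leq(|t|+2\|g\|)/3$, so the operators $\Phi_x$ are
contractions and define an admissible kernel. Let
\begin{equation*}
f_g(x)=\Phi_x(3R,3Rg)=z^n+\sum_ix(i)g_iu^n_i,\qquad\cC=\{f_g\mid\|g\|\leq1\}.
\end{equation*}
The set $\cC$ is convex, weakly compact, and contained in $B_{5R}$.

Fix $n$, omit the superscripts, and let $p=n^{-1/(l+1)}$. Under $P_0$, let the label be
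$y$ and let $x\in\{0,1\}^n$ have independent coordinates, each equal to $1$ with
probability $p$. For $1\leq i\leq n$ let $P_i$ be $P_0$ conditioned on $x(i)=1$. The risk
with respect to $P_i$ satisfies $\cR(f_{e_i})=V(y,z+u_i)<V(y,z)-\eps$. On the other hand,
for $\|g\|\leq1$,
\begin{equation*}
\cR(f_g)\geq V(y,z)-L\Bigl(\int\sum_jx(j)g_j^2\|u_j\|^2\,dP_i\Bigr)^{1/2}
\geq V(y,z)-2LR\sqrt{g_i^2+p}.
\end{equation*}
Consider any learning rule. Its output $f_g$ determines $g_1,\ldots,g_n$ measurably. Let
$\EE_i$ denote expectation when the examples have law $P_i$. Since
$P_i^{\otimes l}\leq p^{-l}P_0^{\otimes l}$,
\begin{equation*}
\frac1n\sum_{i=1}^n\EE_i\,g_i^2\leq\frac{p^{-l}}{n}\,\EE_0\sum_{i=1}^ng_i^2
\leq\frac{p^{-l}}n=p.
\end{equation*}
By Jensen's inequality, the expected excess risk averaged over $i$ is at least
$\eps-2LR\sqrt{2p}\geq\eps-3LR\sqrt p$.
\end{proof}

\subsection{The Characterisation Theorem.}
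The two bounds give the main result of this article.

\begin{theorem}\label{t:main}
For a loss function $V$, the following assertions are equivalent.
\begin{itemize}
\item[(a)] $\ind_V(R,\eps)<\infty$ for all $R,\eps>0$.
\item[(b)] $V$ is uniformly weakly lower semicontinuous.
\item[(c)] $\reg_l(\cC)\to0$ for every admissible kernel and every hypothesis set $\cC$.
\item[(d)] Regularisation learns every hypothesis set, for every admissible kernel.
\item[(e)] $\err_l(\cC)\to0$ for every admissible kernel and every hypothesis set $\cC$.
\end{itemize}
If they hold then, for each $R$, the convergence in \textup{(c)} and \textup{(e)}, and
the parameters $\gamma,\tau,l_0$ in \textup{(d)}, are uniform over all admissible kernels
and all $\cC\subseteq B_R$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). This is Lemma~\ref{l:net}.

(b)$\Rightarrow$(c) and (d). By Proposition~\ref{p:upper}, the numbers $\reg_l(\cC)$,
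$\err_l(\cC)$, and $\omega_l(\cC)$ tend to $0$, uniformly over all admissible kernels and
all $\cC\subseteq B_R$. Given $\eps>0$, let $\gamma=\eps/(2R^2)$ and choose $\tau>0$ with
$2\tau+L\sqrt{2\tau/\gamma}\leq\eps/2$. For all $l$ beyond a threshold depending only on
$V$, $R$, and $\eps$, we have $1/l\leq\eps$, and $\Delta\leq2\tau$ in
Proposition~\ref{p:oracle}. That proposition gives (d).

(c)$\Rightarrow$(e) and (d)$\Rightarrow$(e). These follow from \eqref{e:batch} and
\eqref{e:select}.

(e)$\Rightarrow$(a). This is Proposition~\ref{p:lower}.
\end{proof}

We call $V$ \emph{learnable} if it satisfies these conditions. The proof is quantitative.
If $1\leq k=\ind_V(R,\eps)<\infty$, then expected excess risk $3\eps$ on all hypothesis
sets in $B_R$, for all admissible kernels, is attainable as soon as
\begin{equation*}
l>64(LR/\eps)^4\log(1+5^kl),
\end{equation*}
whereas expected excess risk $\eps/2$ on all hypothesis sets in $B_{5R}$ requires
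$2l+2\geq\log k/\log(6LR/\eps)$. We do not claim that the power of $\eps$ is optimal, and
the two bounds are far apart in their dependence on $k$. The next result shows that the
factor $\log N$ in Proposition~\ref{p:upper} is the right one when losses are considered
up to convex terms. The convex term is modelled on a construction of Feldman
\cite{Feldman}.

\begin{proposition}\label{p:convex}
Let $0<\eps\leq LR$, $\delta=\eps^2/(16L^2R)$, $\Lambda=64L^3R^2/\eps^2$, and
$N=N_V(R,\eps,\delta)<\infty$. Consider the losses $W((y,s),z)=V(y,z)+U(s,z)$, where $U$
is a loss function that is convex and $\Lambda$-Lipschitz in $z$.
\begin{itemize}
\item[(i)] For every such $W$ we have $N_W(R,2\eps,\eps/\Lambda)\leq N+1$. Hence, for all
admissible kernels and all $\cC\subseteq B_R$, we have $\err_l(\cC)\leq3\eps$ once $l$
exceeds $(1+\log N)$ times a fixed polynomial in $LR/\eps$.
\item[(ii)] For some such $W$, some admissible kernel, and some $\cC\subseteq B_{3R}$, we
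have $\err_l(\cC)\geq\eps/4$ whenever $l\leq\log_2N-1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) A vector that decreases $W$ by more than $2\eps$ decreases $V$ or $U$ by more than
$\eps$. One half-space covers the latter possibility, and $\eps/\Lambda\leq\delta$. Now
apply Proposition~\ref{p:upper} to $W$, with Lipschitz constant $L+\Lambda$.

(ii) We may assume $N\geq2$. Some set $\Des_{R,\eps}(y,z)$ is not covered by $N-1$
half-spaces at level $\delta$. Using the vectors $a=u_i/(2R)$, we choose in it
successively $u_1,\ldots,u_N$ with
\begin{equation*}
\langle u_i,u_j\rangle<\beta:=2R\delta=\eps^2/(8L^2),\quad i\neq j.
\end{equation*}
For $s\in\{0,1\}^N$ let
\begin{equation*}
U(s,z')=\frac{4LR}{\beta}\max_j\,s(j)\max\{\langle z'-z,u_j\rangle-\beta,0\},
\end{equation*}
which is convex and $\Lambda$-Lipschitz in $z'$. Let $X$ be a point, $K=I$, and
$\cC=z+\operatorname{conv}\{u_1,\ldots,u_N\}$. Under $P_i$ the label is $(y,s)$, where
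$s$ is uniform subject to $s(i)=0$. Then $\cR(z+u_i)<V(y,z)-\eps$.

For $z+u\in\cC$ let $j(u)$ be the first index maximising $\langle u,u_j\rangle$. By
convexity this maximum is at least $\|u\|^2$. Suppose $j(u)\neq i$. If
$\|u\|\leq\eps/(2L)$ then $\cR(z+u)\geq V(y,z)-\eps/2$. Otherwise $\|u\|^2>2\beta$, so
$U(s,z+u)\geq4LR$ with probability at least $1/2$, and
$\cR(z+u)\geq V(y,z+u)+2LR\geq V(y,z)$. Thus the excess risk is at least $\eps/2$ unless
$j(u)=i$. The law of $l$ examples under $P_i$ is at most $2^l$ times their law for
uniform $s$. Hence, for any rule, the probability that $j(u)=i$, averaged over $i$, is at
most $2^l/N\leq1/2$.
\end{proof}

If the distribution is fixed, the uniformity in Theorem~\ref{t:main}(b) is no longer
needed. The following theorem is proven in Appendix~\ref{a:cons}. The two notions differ,
as Example~\ref{ex:sobolev} shows.

\begin{theorem}\label{t:cons}
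For a loss function $V$, the following assertions are equivalent.
\begin{itemize}
\item[(a)] Each function $V(y,\cdot)$ is weakly sequentially lower semicontinuous.
\item[(b)] For every admissible kernel, every hypothesis set $\cC$, every $P$, and all
$\gamma,\eps>0$, there is $\tau>0$ such that, almost surely, for all large $l$ every
$\tau$-minimiser $f$ on $\cC$ satisfies $\cI(f)\leq\inf_\cC\cI+\eps$.
\end{itemize}
\end{theorem}

\begin{remark}\label{r:local}
The localised problem of \cite{GT} has spaces $\mathcal W_x$, combination operators
$C_x$, and losses $V_x$ that depend on the input. Assume that $\|C_x\|\leq1$, that the
Lipschitz constants are uniform in $x$, and that the data are measurable after embedding
the spaces $\mathcal W_x$ in $\ell^2$ and extending $C_x$ by zero. Including $x$ in the
label gives the loss $V((x,y),w)=V_x(y,C_xw)$. Replacing each $a$ by $C_x^*a$ shows that
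$N_V\leq\sup_xN_{V_x}$, so our upper bounds apply.

The learning map of \cite{GT} also contains a nonnegative quadratic term for manifold and
multiview regularisation. If this term is independent of the labeled sample, it can be
absorbed into the norm, as in \cite{SNB}. This replaces $K$ by a smaller kernel, to which
our bounds apply with the new norm. If the term depends on the labeled sample but is at
most $\tau$ on $\cC$, then the minimisers of the full learning map on $\cC$ are
$\tau$-minimisers in our sense.
\end{remark}

\subsection{Distance Based Loss Functions.}
For losses that depend only on $z-y$, the same condition governs the usual problem of
minimising $\cI_l$ over the whole space $\cH_K$, and convex constraints play no role. Let
$\psi\colon\cY\to\RR$ be Lipschitz on bounded sets. We regard $\psi$ as a loss function
with a single label.

\begin{corollary}\label{c:distance}
Assume that $\psi\geq0$, and let $V(y,z)=\psi(z-y)$ with labels in $B_b\subseteq\cY$.
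\begin{itemize}
\item[(i)] If $\psi$ is learnable then $\cI_l$ always attains its minimum on $\cH_K$. For
each $b$ there are a sequence $\gamma_l\to0$ and $l_0$ such that, for all admissible $K$,
all $P$, and all $l\geq l_0$, with probability at least $1-1/l$ every minimiser $f$ for
$\gamma=\gamma_l$ satisfies
\begin{equation*}
\cR(f)\leq\cR(g)+\gamma_l(1+\|g\|^2),\quad g\in\cH_K.
\end{equation*}
\item[(ii)] If $\ind_\psi(R,\eps)=\infty$ and $b\geq R$, there is an admissible kernel
such that, for every $l$ and every rule $\widehat f$ with bounded range in $\cH_K$,
\begin{equation*}
\sup_P\Bigl(\EE\,\cR(\widehat f)-\inf_{B_{2R}}\cR\Bigr)\geq\eps.
\end{equation*}
\end{itemize}
\end{corollary}

\begin{proof}
(i) We have $\ind_V(R,\eps)\leq\ind_\psi(R+b,\eps)$, so $V$ is learnable. By
Theorem~\ref{t:main}(b), $\cI_l$ is weakly sequentially lower semicontinuous. Let
$c=\sup_{B_b}\psi+1$ and $R=\sqrt{c/\gamma}$. Outside $B_R$, both $\cI_l$ and $\cI$ exceed
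their values at $0$. Hence minimisers of $\cI_l$ exist, they lie in $B_R$, and
$\inf_{B_R}\cI=\inf_{\cH_K}\cI$. For $\gamma=1/j$, Propositions \ref{p:upper} and
\ref{p:oracle}, with $\cC=B_R$ and $\tau=0$, give $l_j$, independent of $K$ and $P$, such
that $\Delta+L\sqrt{\Delta/\gamma}\leq1/j$ for $l\geq l_j$. Take $(l_j)$ strictly
increasing and let $\gamma_l=1/j$ for $l_j\leq l<l_{j+1}$.

(ii) Repeat the proof of Proposition~\ref{p:lower} with the labels $-z^n$ and the
contractions $\Phi_xg=(2R)^{-1}\sum_ix(i)g_iu_i^n$. Now $\cH_K$ consists of the functions
$f_g(x)=\sum_ix(i)g_iu_i^n$, $g\in\ell^2$, and $\|f_g\|=2R\|g\|$. Suppose that the
outputs of the rule satisfy $\|g\|\leq s$, where $s\geq1$, and let $L'$ be a Lipschitz
constant of $\psi$ on $B_{3Rs}$. The same calculation gives the lower bound
$\eps-3L'Rs\,n^{-1/(2l+2)}$ for every $n$.
\end{proof}

\subsection{The Exponential Least Squares Loss and Other Examples.}
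The first three examples prove the assertions made about \eqref{e:three}.

\begin{example}
\emph{Radial losses.} Let $\dim\cY=\infty$ and $\psi(z)=\rho(\|z\|)$, with $\rho$ locally
Lipschitz on $[0,\infty)$. Then $\psi$ is learnable if and only if $\rho$ is
nondecreasing.

Indeed, if $\rho$ is nondecreasing, a vector $u$ in the descent set at $z$ satisfies
$\|z+u\|<\|z\|-\eps/L$. So $z\neq0$ and $\langle u,-z/\|z\|\rangle>\eps/L$, which gives
$N_\psi(R,\eps,\eps/L)=1$. If $\rho(t)<\rho(s)$ for some $t>s$ and $(e_i)$ is
orthonormal, then the vectors $\sqrt{t^2-s^2}\,e_i$, $i\geq2$, lie in one descent set at
$se_1$.

For the exponential least squares loss $V(y,z)=1-\exp(-\|z-y\|^2)$ of \cite{GT}, this
argument works with $L=1$ and arbitrary labels. Optimising $\eps$ in
Proposition~\ref{p:upper} gives $\omega_l(B_R)\leq4R(\log(1+l)/l)^{1/4}$. The minimisers
of $\cI_l$ on $\cH_K$ lie in $B_R$ for $R=\gamma^{-1/2}$. With
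$\gamma=((\log l)/l)^{1/14}$ and $\tau=0$ we have $\Delta=O(\gamma^3)$ in
Proposition~\ref{p:oracle}. Hence, with probability at least $1-1/l$, every minimiser
satisfies $\cR(f)\leq\cR(g)+\gamma(c+\|g\|^2)$ for all $g\in\cH_K$, where $c$ is an
absolute constant. Uniform convergence can fail for this loss. To see this, take
$\Phi_xg=xg$ on $\ell^2$, fair bits $x\in\{0,1\}^\NN$, and the label $0$. Almost surely
some $e_i$ has empirical risk $0$, while its risk is $(1-e^{-1})/2$.
\end{example}

\begin{example}
\emph{Coordinatewise losses.} Let $\cY=\ell^2$ and $\psi(z)=\sum_i\rho(z_i)$, where
$\rho(0)=\rho'(0)=0$ and $\rho''$ has a Lipschitz constant $c>0$. Then $\psi$ is
learnable if and only if $\rho\geq0$. No monotonicity is needed, so $\rho=\sin^2$ is
allowed.

If $\rho(t)<0$, the vectors $te_i$ lie in one descent set at $0$. If $\rho\geq0$, compare
the integral remainders in Taylor's formula at $s$ and at $0$ to get
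\begin{equation*}
\rho(s+t)-\rho(s)-\rho'(s)t\geq\rho(t)-c|s|t^2/2\geq-c|s|t^2/2.
\end{equation*}
Let $\|z\|\leq R$ and $\sigma=\eps/(2cR^2)$. At most $R^2/\sigma^2$ coordinates satisfy
$|z_i|>\sigma$. If $u\in B_{2R}$ vanishes at these coordinates and is orthogonal to
$(\rho'(z_i))\in\ell^2$, summation gives $\psi(z+u)\geq\psi(z)-\eps$. So
Lemma~\ref{l:net} applies with $k=1+\lfloor R^2/\sigma^2\rfloor$.
\end{example}

\begin{example}
\emph{Integral losses.} Let $\cY=L^2(0,1)$ and $\psi(z)=\int_0^1\rho(z(t))\,dt$, where
\begin{equation}\label{e:growth}
|\rho(s)-\rho(t)|\leq c(1+|s|+|t|)|s-t|.
\end{equation}
Then $\psi$ is learnable if and only if $\rho$ is convex. Convexity is sufficient, as
noted before Lemma~\ref{l:net}. If $\rho$ is not convex, there are $a,b$ with
$\rho(a+b)+\rho(a-b)<2\rho(a)$. The Rademacher functions multiplied by $b$ then lie in
one descent set at the constant function $a$.
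\end{example}

\begin{example}\label{ex:sobolev}
\emph{Sobolev losses.} Let $Q=(0,1)^d$, let $\cY=H_0^1(Q;\RR^k)$ with the norm
$\|\nabla z\|_{L^2}$, and let $\psi(z)=\int_Q\rho(\nabla z)$, where $\rho\geq0$ is a
function of a matrix that satisfies \eqref{e:growth}. Then $\psi$ is learnable if and
only if it is a convex functional.

Indeed, suppose that $\psi(z+w)+\psi(z-w)<2\psi(z)$. Divide $Q$ into $n=2^{jd}$ cubes
$q=c_q+2^{-j}Q$. Let $z_q(t)=2^{-j}z(2^j(t-c_q))$, extended by zero, and define $w_q$ in
the same way. Put $\widetilde z=\sum_qz_q$ and $u_\sigma=\sum_q\sigma_qw_q$, where
$\sigma$ runs over the $n-1$ nonconstant rows of the Walsh--Hadamard matrix of order $n$.
Then $\|\widetilde z\|=\|z\|$ and $\psi(\widetilde z)=\psi(z)$, the vectors $u_\sigma$
are mutually orthogonal of norm $\|w\|$, and
\begin{equation*}
\psi(\widetilde z+u_\sigma)=\tfrac12\bigl(\psi(z+w)+\psi(z-w)\bigr).
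\end{equation*}
Since $j$ is arbitrary, the index is infinite at some scale.

On the other hand, if $\rho$ is quasiconvex in the sense of Morrey, nonnegative, and of
at most quadratic growth, then $\psi$ is weakly sequentially lower semicontinuous, see
\cite{AF}. This applies to $\rho(F)=|\det F|$ with $d=k=2$. The corresponding functional
vanishes at all $(2\varphi_1,0)$ and $(0,2\varphi_2)$, but not at all
$(\varphi_1,\varphi_2)$, so it is not convex. For this loss, regularisation is consistent
for every distribution in the sense of Theorem~\ref{t:cons}, and yet for some kernel and
hypothesis set no rule has a distribution free rate.
\end{example}

\appendix

\section{Proof of Theorem~\ref{t:cons}}\label{a:cons}

(a)$\Rightarrow$(b). This implication is close to known consistency results, cf.\
\cite{MiS}, and we derive it from Lemma~\ref{l:shell} and Wald's compactness argument
\cite{Wald}. Let $\cD$ be a hypothesis set. It is compact and metrisable in the weak
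topology, and the maps $f\mapsto V(y,f(x))$ are uniformly bounded and weakly lower
semicontinuous on it. Given $\eta>0$, monotone convergence provides for each $f\in\cD$ a
relatively weakly open neighbourhood $O$ such that
\begin{equation*}
\int\inf_{g\in O}V(y,g(x))\,dP(x,y)>\cR(f)-\eta.
\end{equation*}
The integrand is measurable because $O$ is separable in norm. Finitely many of these
neighbourhoods cover $\cD$. By the strong law of large numbers, almost surely
\begin{equation}\label{e:wald}
\inf_\cD\cR_l>\inf_\cD\cR-\eta\quad\text{for all large }l.
\end{equation}

Let $\cC\subseteq B_R$ and $L=L_R$. Choose $\Delta>0$ with
$\Delta+L\sqrt{\Delta/\gamma}\leq\eps$, let $\eta=\tau=\Delta/4$, and apply
Lemma~\ref{l:shell} with $n$ such that $\gamma R^2/n\leq\eta$. Almost surely, for all
large $l$, \eqref{e:wald} holds for $\cD_1,\ldots,\cD_n$, and $\inf_\cC\cI_l<J+\eta$ by
the strong law at a single point where $\cI<J+\eta$. Then every $f\in\cC$ that satisfies
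\eqref{e:bad} has $\cI_l(f)>J+\Delta/2>\inf_\cC\cI_l+\tau$. This proves (b).

(b)$\Rightarrow$(a). If (a) fails, there are $y$, $z$, numbers $R,\eps>0$, and a weakly
null sequence $(v_n)$ in $\Des_{R,2\eps}(y,z)$. We construct an infinite orthogonal
sequence $(u_i)$ in $\Des_{R,\eps}(y,z)$. If $\Pi$ is the orthogonal projection onto the
span of the vectors already chosen, then $\|\Pi v_n\|\to0$, so $v_n-\Pi v_n$ can be taken
as the next vector when $n$ is large.

Let $L=L_{3R}$ and $X=\{0,1\}^\NN$. Define the kernel, the functions $f_g$, and the set
$\cC$ as in the proof of Proposition~\ref{p:lower}, using $z$ and $(u_i)$ in
\eqref{e:feature}. The function $x\mapsto\Phi_x(t,g)$ vanishes identically exactly when
$tz=0$ and $g=0$. Hence $\|f_g\|^2=\|f_0\|^2+9R^2\|g\|^2$. Take $\gamma=\eps/(36R^2)$, let
the label be $y$, and let the coordinates of $x$ be independent and equal to $1$ with
probability $p>0$.

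Almost surely, for each $l$, all the observed inputs equal $1$ at some coordinate $i$.
Then $\cI_l(f_{e_i})<\cI_l(f_0)-3\eps/4$. If $\tau\leq\eps/4$, every $\tau$-minimiser
$f_g$ therefore satisfies
\begin{equation*}
-2LR\|g\|\leq\cI_l(f_g)-\cI_l(f_0)\leq-\eps/2,
\end{equation*}
so that $\|g\|\geq\eps/(4LR)$. Consequently,
\begin{equation*}
\cI(f_g)-\cI(f_0)\geq\frac\eps4\|g\|^2-2LR\sqrt p
\geq\frac{\eps^3}{64L^2R^2}-2LR\sqrt p.
\end{equation*}
For small $p$ the right hand side is a positive constant, independent of $l$ and $\tau$.
The set of $\tau$-minimisers is nonempty for $\tau>0$ and grows with $\tau$, so (b)
fails. \qed

\end{document}
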